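# THE NUMBER OF GAUSSIAN MOMENTS NEEDED FOR ASYMPTOTICALLY EFFICIENT SELECTION OF THE ORDER OF AN AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

Let $\{x_t\}$ be a stationary autoregression of infinite order with absolutely summable coefficients, no root in the closed unit disc, and uncorrelated but possibly dependent innovations. Orders up to $K_n=o(n^{1/2})$, $K_n\to\infty$, are fitted, and the loss is the excess prediction error on an independent copy. If the cumulants are summable through order $8s$, then AIC attains Shibata's efficiency bound, to any fixed relative accuracy, with failure probability $O(k_n^{*-s})$, where $k_n^*$ is the optimal order. If they are summable through order sixteen, the loss truncated at a constant also attains the bound in mean. The numbers eight and sixteen and the exponent $s$ are sharp. For every estimate of the coefficients there is an ergodic process, any seven of whose innovations are independent and standard normal, at which the ratio of the loss to the bound is not bounded in probability. With fifteen in place of seven, there is one at which the ratio is not bounded in mean.

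*Key words and phrases.* Autoregression, order selection, efficiency, cumulants, tuplewise independence.

## 1. Introduction

For a Gaussian autoregression of infinite order, Shibata (1980) found an asymptotic lower bound for the loss of a least squares fit with data-dependent order. He showed that the bound is attained by his own criterion and by the FPE and AIC of Akaike (1970, 1974). His paper closes with the remark, not made precise there, that it should be enough for the moments of the process to be nearly Gaussian through order sixteen. We ask what the smallest such order is.

Independent non-Gaussian innovations have been treated by Karagrigoriou (1997), Lee and Karagrigoriou (2001) and Ing and Wei (2005). Independence, however, constrains the joint moments of every order. The closest work is that of Jirak and Köstenberger (2024), who allow dependent innovations. They assume more than eight moments, polynomial decay of the physical dependence coefficients, and $K_n^{2+\kappa}=O(n)$ for some $\kappa>0$. They obtain efficiency with failure probability $O(k_n^{*-\gamma})$ for some $\gamma>0$, and remark that ergodicity and finiteness of moments will not suffice. These are all sufficient conditions for particular criteria. We know of no earlier result showing that Gaussian behaviour through a given order is necessary.

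Closeness to a Gaussian process through order $m$ will mean summability of the cumulants through that order. The assumptions are given in Section 2. In Section 3 we prove efficiency in probability for $m=8$, efficiency in mean of the truncated loss for $m=16$, and a failure probability $O(k_n^{*-s})$ for $m=8s$.

In Sections 4 and 5 we show that $m=7$, $m=15$ and $m=8s+7$ do not allow, respectively, efficiency in probability, efficiency in mean, or any faster rate. This holds for every estimate of the coefficients, whether or not it is based on order selection. The examples are ergodic, have finite moments of all orders, and have exactly Gaussian moments through order $m$. They depend on the estimate, and the failure occurs along a subsequence of sample sizes. For $m=7$, Shibata's lower bound can fail as well.

The multiples of eight arise as follows. The estimation error at order $k$ is essentially a sum of $k$ squared sample autocovariances of the innovations, so its $2s$th moment has degree $8s$. Moments through order $8s+7$ leave room for an event of probability about $k^{-s}$ on which the innovations imitate $k$ additional coefficients. Any estimate that would detect those coefficients if they were real then loses about $k/n$. For $s=0$, the probabilities of these events accumulate over dyadic values of $k$. For $s=1$, their contributions to the mean loss do.

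Changing the signs of blocks to obtain stationary tuplewise independent sequences is an idea of Bradley and Pruss (2009). The correction of nearly $m$-wise independent signs in Lemma 4.1 follows O'Donnell and Zhao (2018).

## 2. Assumptions on the moments

Let
$$x_t+a_1x_{t-1}+a_2x_{t-2}+\cdots=e_t, \tag{2.1}$$
and put $a=(a_1,a_2,\dots)'$ and $A(z)=1+\sum a_jz^j$. The scale plays no part, so we take $Ee_t^2=1$.

*Assumptions.*

(A.1) $\{x_t\}$ is strictly stationary with mean zero and finite variance, the $e_t$ are uncorrelated, and $\sum|a_j|<\infty$.

(A.2) $A$ has no zero in $|z|\le1$.

(A.3) The largest order $K=K_n$ satisfies $K\to\infty$ and $K^2/n\to0$.

(A.4) Infinitely many $a_j$ are nonzero.

(C.$m$) $E|x_0|^m<\infty$, and for $3\le j\le m$,
$$\sum_{t_2,\dots,t_j}|\operatorname{cum}(x_0,x_{t_2},\dots,x_{t_j})|<\infty .$$

Condition (C.$m$) is the usual one of Brillinger (1981), cut off at order $m$. By Wiener's theorem, $1/A(z)=\sum b_jz^j$ with $\sum|b_j|<\infty$. Hence (C.$m$) holds for $\{x_t\}$ if and only if it holds for $\{e_t\}$.

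**DEFINITION 2.1.** A family of random variables is *$m$-wise normal* if any $m$ or fewer of them are independent $N(0,1)$. The class $\mathcal G_m$ consists of the ergodic processes which satisfy (A.1), (A.2) and (A.4) and have $m$-wise normal innovations.

For a process in $\mathcal G_m$, the cumulants of orders $3,\dots,m$ vanish.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For an array $F$, $|F|_1$ and $|F|_2$ are the $\ell^1$ and $\ell^2$ norms of its entries. Let $R=(r_{i-j})_{i,j\ge1}$ be the covariance matrix of the process, $R(k)$ its leading $k\times k$ part, and $\|\alpha\|_R^2=\alpha'R\alpha$. Finite vectors are extended by zeros.

Put $N=n-K$ and $X_t(k)=(x_{t-1},\dots,x_{t-k})'$. An unqualified $\sum_t$ runs over $K<t\le n$. Let $\hat R(k)=N^{-1}\sum_tX_t(k)X_t(k)'$. Let $\hat a(k)$ be the shortest minimizer of $N^{-1}\sum_t(x_t+\alpha'X_t(k))^2$, and $\hat\sigma_k^2$ the minimum. With $a(k)$ the projection of $a$ on $\mathbb R^k$ in $\|\cdot\|_R$, define
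$$Q_n(k)=\|\hat a(k)-a\|_R^2,\qquad \beta_k=\|a(k)-a\|_R^2,\qquad L_n(k)=k/N+\beta_k .$$
Thus $Q_n(k)$ is the excess mean squared error in predicting an independent copy. Let $k_n^*$ be the least minimizer of $L_n(k)$ over $1\le k\le K$. Shibata's bound is $L_n^*=L_n(k_n^*)$.

Under (A.1)–(A.4), $k_n^*\to\infty$, $L_n^*\to0$, the norms $\|\cdot\|_R$ and $\|\cdot\|$ are equivalent, and
$$\sup_k|a(k)|_1<\infty,\qquad |R(k)^{-1}|_1\le Ck. \tag{2.2}$$
These facts involve only the covariances. For (2.2), see Lemma 4 of Berk (1974) and the proof of Lemma 3.2 of Shibata (1980).

Finally, $\hat k$ denotes a minimizer over $1\le k\le K$ of
$$S_n(k)=(N+2kc_{nk})\hat\sigma_k^2,$$
where the constants satisfy $\max_k|c_{nk}-1|\to0$. This covers Shibata's criterion, FPE and AIC.

## 3. Asymptotic efficiency under eight and sixteen moments

In this section we assume (A.1)–(A.4) and (C.$8s$) for an integer $s\ge1$. The sample size is large, and constants $C$ do not depend on $n$ or $k$.

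Wick products are defined recursively by $:\!y_\emptyset\!:\,=1$ and
$$\prod_{i\in S}y_i=\sum_{U\subset S}:\!y_U\!:\;E\prod_{i\in S\setminus U}y_i. \tag{3.1}$$
We use the diagram formula (Giraitis and Surgailis (1986)). Regard the variables of each of several Wick products as a row. The expectation of the product of the rows is a sum over those partitions of all the variables in which every class meets at least two rows. Each partition contributes the product of the joint cumulants of its classes.

**LEMMA 3.1.** *If $q$ is even, $jq\le8s$ and $|F|_1<\infty$, then*
$$\Big\|\sum F(t_1,\dots,t_j):\!e_{t_1}\cdots e_{t_j}\!:\Big\|_q\le C|F|_2 .$$

**PROOF.** Expand the $q$th moment and fix a partition. Write the time indices in each class as one base index plus offsets. The cumulants depend only on the offsets and are summable over them.

For fixed offsets, we must sum a product of $q$ factors over the base indices. Each factor has $\ell^2$ norm at most $|F|_2$ in the base indices on which it depends, and each base index occurs in at least two factors. Sum out the base indices one at a time, using the inequality $\sum_v\prod_i|f_i(v)|\le\prod_i|f_i|_2$ for two or more factors. The result is at most $|F|_2^q$. ∎

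Let $u_t=\sum\alpha_je_{t-j}$ and $v_t=\sum\delta_je_{t-j}$ have summable coefficients. For any finite set $W$,
$$\Big\|\sum_{t\in W}(u_tv_t-Eu_tv_t)\Big\|_{4s}\le C(\#W)^{1/2}|\alpha|_1\|v_0\|_2. \tag{3.2}$$
Indeed, the matrix of this quadratic form in $e$ is the product of a matrix of operator norm at most $|\alpha|_1$ and one of $\ell^2$ norm $(\#W)^{1/2}|\delta|_2$.

Put
$$z_k=N^{-1/2}R(k)^{-1/2}\sum_tX_t(k)e_t,\qquad V_k=\|z_k\|^2 .$$
Since $V_k$ is the maximum of $N^{-1}(\sum_t\alpha'X_t(k)e_t)^2$ over $\alpha\in\mathbb R^k$ with $\|\alpha\|_R=1$, it is nondecreasing in $k$.

**LEMMA 3.2.** $\|V_k-k\|_{2s}\le Ck^{1/2}$ *for $1\le k\le K$.*

**PROOF.** Let $B_k=(b_{j-i})_{1\le i\le k,\,j\ge1}$, with $b_j=0$ for $j<0$. Then $R(k)=B_kB_k'$, and $\Pi_k=B_k'R(k)^{-1}B_k$ is an orthogonal projection of rank $k$. By (2.2), $|\Pi_k|_1\le Ck$. With $T_j=N^{-1/2}\sum_te_te_{t-j}$,
$$V_k=\|\Pi_kT\|^2=N^{-1}\sum_{j,j'\ge1}\Pi_k(j,j')\sum_{t,t'}e_te_{t-j}e_{t'}e_{t'-j'}. \tag{3.3}$$
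Apply (3.1) to the four factors.

The term with $U=\{1,2,3,4\}$ has a coefficient array of $\ell^2$ norm $|\Pi_k|_2=k^{1/2}$. Lemma 3.1 bounds it by $Ck^{1/2}$.

The term with $U=\emptyset$ is $EV_k$. We have
$$ET_jT_{j'}=\delta_{jj'}+N^{-1}\sum_{t,t'}\operatorname{cum}(e_t,e_{t-j},e_{t'},e_{t'-j'}).$$
Since $|\Pi_k(j,j')|\le1$, summability gives $EV_k=k+O(1)$.

Any other term vanishes unless the complement of $U$ has two or three elements and meets both $\{1,2\}$ and $\{3,4\}$. Its moment factor is then a cumulant. For fixed $j,j'$, this factor is a function of $t'-t$ whose absolute sum is at most $C$. For fixed $j$, $j'$ and $t'-t$, there remain at most $N$ Wick products with distinct index vectors and coefficient $1/N$. Their sum has norm at most $CN^{-1/2}$ by Lemma 3.1. These terms therefore contribute at most $C|\Pi_k|_1N^{-1/2}\le C$. ∎

Let $v_{t,k}=\sum_j(a_j(k)-a_j)x_{t-j}$. It has variance $\beta_k$ and is uncorrelated with $e_t$ and $X_t(k)$. Define
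$$y_k=N^{-1/2}R(k)^{-1/2}\sum_tX_t(k)v_{t,k},\qquad \xi_k=\sum_t\{(2e_t+v_{t,k})v_{t,k}-\beta_k\},$$
$$\Delta_k=R(k)^{-1/2}\hat R(k)R(k)^{-1/2}-I,\qquad l_k=NL_n(k),\qquad l_*=NL_n^* .$$
When $\|\Delta_k\|<1$, the normal equations give
$$\begin{aligned}NQ_n(k)&=N\beta_k+\|(I+\Delta_k)^{-1}(z_k+y_k)\|^2,\\ N\hat\sigma_k^2&=\sum_te_t^2+N\beta_k+\xi_k-(z_k+y_k)'(I+\Delta_k)^{-1}(z_k+y_k).\end{aligned} \tag{3.4}$$

**LEMMA 3.3.** *For $\varepsilon>0$, let $\Omega$ be the event that $|N^{-1}\sum_te_t^2-1|\le\varepsilon$ and that $\|y_k\|^2\le\varepsilon^2l_k$ and $\|\Delta_k\|\le\varepsilon$ for all $k\le K$. Then $P(\Omega^c)\le CN^{1/2-s}$.*

**PROOF.** By (3.2), the first requirement fails with probability at most $CN^{-2s}$. Applying (3.2) to each coordinate gives
$$E\|y_k\|^{4s}\le C(k\beta_k)^{2s}\le C(kl_k/N)^{2s}.$$
So the second fails with probability at most $CK(K/N)^{2s}\le CN^{1/2-s}$.

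For the third, $\max_k\|\Delta_k\|\le C\|\hat R(K)-R(K)\|$. Let $\chi_0,\dots,\chi_{K-1}$ be the first row of $\hat R(K)-R(K)$, and subtract the Toeplitz matrix $(\chi_{|i-j|})$. Each remaining entry is $N^{-1}$ times a difference of two sums of fewer than $K$ centred products. By (3.2), the $\ell^2$ norm of the remainder has $4s$th moment at most $C(K^3/N^2)^{2s}\le CN^{-s}$.

The norm of the Toeplitz matrix is at most
$$\sup_\lambda\Big|\chi_0+2\sum_{0<h<K}\chi_h\cos h\lambda\Big|.$$
By Bernstein's inequality for trigonometric polynomials, this is at most twice the maximum over $7K$ equally spaced points. At each point, (3.2) bounds the $L^{4s}$ norm by $C(K/N)^{1/2}$. A union bound again gives $CK(K/N)^{2s}$. ∎

**PROPOSITION 3.1.** *For each $\delta>0$ there are events $\Omega$ with $P(\Omega^c)\le CN^{1/2-s}$ such that, for large $n$ and all $\tau\ge l_*$,*
$$P\big(\Omega\cap\{|NQ_n(\hat k)-l_*|>\delta\tau\}\big)\le C\tau^{-s}.$$

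**PROOF.** Take $\Omega$ from Lemma 3.3 with a small $\varepsilon$. Let $\Omega_\tau$ be the event that
$$|\xi_k|\le\varepsilon(l_k\vee\tau),\qquad |V_k-k|\le\varepsilon(k\vee\tau)\qquad\text{for all }k\le K .$$
By (2.2) and (3.2), $\|\xi_k\|_{4s}\le Cl_k^{1/2}$. Hence the first family of inequalities fails with probability at most $C\sum_k(k\vee\tau)^{-2s}\le C\tau^{-s}$.

For the second family, use the grid
$$j_0=0,\qquad j_{i+1}=\min\{K,\ j_i+\lceil\varepsilon(j_i\vee\tau)/4\rceil\},$$
stopped at $K$, with $V_0=0$. Since $l_*\to\infty$, we may assume $\tau\ge4/\varepsilon$. The steps are then at most $\varepsilon(j_i\vee\tau)/2$. By monotonicity of $V_k$, it suffices that $|V_{j_i}-j_i|\le\varepsilon(j_i\vee\tau)/4$ for every $i$. By Lemma 3.2 this fails with probability at most $C\sum_i(j_i\vee\tau)^{-s}\le C\tau^{-s}$. Thus $P(\Omega_\tau^c)\le C\tau^{-s}$.

On $\Omega\cap\Omega_\tau$, both quadratic forms in (3.4) equal $k+O(\varepsilon)(l_k\vee\tau)$, with an absolute implied constant. Since $K/N\to0$ and $c_{nk}\to1$ uniformly, for large $n$ we obtain
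$$NQ_n(k)=l_k+O(\varepsilon)(l_k\vee\tau),\qquad S_n(k)=\sum_te_t^2+l_k+O(\varepsilon)(l_k\vee\tau).$$
For small $\varepsilon$, the inequality $S_n(\hat k)\le S_n(k_n^*)$ now gives $l_*\le l_{\hat k}\le l_*+O(\varepsilon)\tau$. Hence $|NQ_n(\hat k)-l_*|=O(\varepsilon)\tau$. ∎

**THEOREM 3.1.** *Assume* (A.1)–(A.4) *and* (C.$8s$), *$s\ge1$. For every $\delta>0$,*
$$P\big(|Q_n(\hat k)/L_n^*-1|>\delta\big)=O(k_n^{*-s}).$$
*If $s\ge2$, then also*
$$E\,\big|\min\{Q_n(\hat k),1\}/L_n^*-1\big|\to0 .$$

**PROOF.** For the first assertion take $\tau=l_*\ge k_n^*$ and note that $N^{1/2-s}\le K^{-s}$. For the second, $L_n^*\le1$ eventually. Integration of the tail then bounds the expectation by
$$\delta+\frac{C\delta}{l_*}\int_{l_*}^\infty\tau^{-s}\,d\tau+\frac N{l_*}P(\Omega^c)=\delta+O(l_*^{-s})+O(N^{3/2-s}).$$
Since $\delta$ is arbitrary, the assertion follows. ∎

The expansion of $NQ_n(k)$ with $\tau=l_*$ also gives $\min_kQ_n(k)/L_n^*\to1$ in probability. So Shibata's lower bound holds under (C.8).

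## 4. Innovations which imitate autoregressive parameters

From now on $m=8s+7$ with $s\ge0$, and $\{K_n\}$ is any fixed sequence satisfying (A.3). Let $\mathcal F_r=\sigma(x_1,\dots,x_r)$.

**DEFINITION 4.1.** A *block density* of length $d$ is the density on $\mathbb R^d$ of $(1-\delta)^{1/2}U+\delta^{1/2}U'$. Here $0<\delta<1$, $U$ has $m$-wise normal coordinates and the same law as $-U$, and $U'$ is an independent standard normal vector.

A *block process* is given by (2.1) with a polynomial $A$ satisfying (A.2). Its innovations are independent vectors with a common block density $f$, laid end to end. The position of the block boundaries modulo $d$, called the phase, is uniform and independent of the blocks.

The innovations of a block process are $m$-wise normal, even given the phase. The process is stationary, and it is ergodic because it is a factor of a tower of height $d$ over an i.i.d. shift. We record three further properties.

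First, the derivatives of $\log f$ grow at most polynomially. They are polynomials in conditional moments of $y-(1-\delta)^{1/2}U$, given that the block equals $y$. Conditioning weights the law of $U$ by a decreasing function of $\|y-(1-\delta)^{1/2}U\|$, and so does not increase the moments of this norm. The score $\psi=\nabla\log f$ is odd, and $J=E\psi\psi'=-E\nabla\psi$ is finite. It is positive definite, since a density cannot be constant along a direction.

Second, let $Y=(Y_1,\dots,Y_M)$ consist of independent blocks with density $f$. Integrating the score along a segment gives, for any vector $v$,
$$\sup_D|\Pr(Y+v\in D)-\Pr(Y\in D)|\le\|J\|^{1/2}\|v\|. \tag{4.1}$$

Third, for fixed $f$ and bounded degree, the law on $\mathcal F_r$ is continuous in $A$ in total variation. To see this, condition on the phase and on the blocks before the one containing time 1. The observations on the blocks meeting $[1,r]$ are an invertible affine image of a vector with a density. The linear part is continuous in $A$, and the translation is continuous in mean square.

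We shall alter the distribution of vector statistics of the form
$$Z_M(Y)=M^{-1/2}\sum_{h=1}^{h_0}\ \sum_{i=h+1}^M\zeta_h(Y_i,Y_{i-h}), \tag{4.2}$$
where each $\zeta_h$ has polynomial growth and is odd in each argument, and $\sum_hE\zeta_h\zeta_h'=I$. By oddness the terms are centred and uncorrelated.

For signs $\epsilon\in\{-1,1\}^M$, write $\epsilon Y=(\epsilon_1Y_1,\dots,\epsilon_MY_M)$, which has the law of $Y$. Let $\epsilon^\rho$ consist of independent signs with mean $\rho\in[0,1)$, independent of $Y$. By the central limit theorem for finitely dependent sequences, $(Z_M(Y),Z_M(\epsilon^\rho Y))$ converges in law to a jointly normal pair with standard marginals and cross-covariance $\rho^2I$. All its moments are bounded in $M$.

Let $\gamma$ denote the standard normal law and $\|\cdot\|_\gamma$ the norm of $L^2(\gamma)$. For a function $g$, put $g_\Gamma=\min(g,\Gamma)$.

**LEMMA 4.1.** *Let $0<\eta<1$. Let $g$ be a continuous probability density with respect to $\gamma$, with finite moments, such that*
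$$\Big|\int h\,(g-1)\,d\gamma\Big|\le\tfrac12\,3^{-m}\eta\,\|h\|_\gamma \tag{4.3}$$
*for all polynomials $h$ of degree at most $4s+3$. For every sufficiently large $\Gamma$ there are block densities $f_M$ of length $Md$ such that, uniformly in $D$ as $M\to\infty$,*
$$\int_Df_M\ge(1-\eta)\,E\{g_\Gamma(Z_M(Y))1_D(Y)\}-o(1). \tag{4.4}$$

**PROOF.** Write $g_\Gamma-1=h+F$, where $h$ is the projection in $L^2(\gamma)$ on the polynomials of degree at most $4s+3$. By (4.3) and dominated convergence, $\|h\|_\gamma<3^{-m}\eta$ for large $\Gamma$.

For a function $v$ on $\{-1,1\}^M$, let $\langle v\rangle$ be its average. Let $v^{[j]}$ be the part of degree $j$ in its multilinear expansion, and $v^{\le m}=\sum_{j\le m}v^{[j]}$. Given $Y$, put $v(\epsilon)=g_\Gamma(Z_M(\epsilon Y))$. We first show that, with probability tending to one,
$$\big\langle\{(v-1)^{\le m}\}^2\big\rangle^{1/2}\le3^{-m}\eta. \tag{4.5}$$

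Split $v-1$ into $v_1(\epsilon)=F(Z_M(\epsilon Y))$ and $v_2(\epsilon)=h(Z_M(\epsilon Y))$. For $0<\rho<1$,
$$E\sum_j\rho^j\langle(v_1^{[j]})^2\rangle=E\,F(Z_M(Y))F(Z_M(\epsilon^\rho Y)).$$
The Hermite expansion of $F$ has no term of degree below $4s+4$. By Mehler's formula, the limit of the right side is at most $\rho^{8s+8}\|F\|_\gamma^2=\rho^{m+1}\|F\|_\gamma^2$. Hence $\limsup E\langle(v_1^{\le m})^2\rangle\le\rho\|F\|_\gamma^2$. Since $\rho$ is arbitrary, this upper limit is zero.

The joint limit with $\rho=0$ shows that the first two moments of $\langle v_2^2\rangle$ tend to $\|h\|_\gamma^2$ and $\|h\|_\gamma^4$. So $\langle v_2^2\rangle\to\|h\|_\gamma^2$ in probability, and (4.5) follows.

Every $w$ of degree at most $m$ satisfies $\langle w^2\rangle^{1/2}\le3^m\langle|w|\rangle$ (O'Donnell (2014), Theorem 9.22). Under (4.5), therefore, $|\langle(v-1)w\rangle|\le\eta\langle|w|\rangle$ for all such $w$. By the Hahn–Banach theorem there is a function $\chi$ with $|\chi|\le\eta$ and $\chi^{\le m}=(v-1)^{\le m}$. Choose the one with least $\langle\chi^2\rangle$, which is measurable in $Y$. Put
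$$q=(v-\chi+\eta)/(1+\eta).$$
Then $q\ge(1-\eta)v\ge0$ and $q^{\le m}=1$. Thus $q$ is the density of a law under which any $m$ signs are independent and uniform. If (4.5) fails, put $q=1$.

Draw $\epsilon$ from $q$ given $Y$, and let $U=\pm\epsilon Y$ with an independent uniform overall sign. Any $m$ coordinates of $U$ lie in at most $m$ blocks, whose signs are independent and uniform given $Y$. So they have the same joint law as the corresponding coordinates of $Y$. Thus $U$ is symmetric and $m$-wise normal. Since $Z_M(-Y)=Z_M(Y)$,
$$\Pr(U\in D)\ge(1-\eta)E\{g_\Gamma(Z_M(Y))1_D(Y)\}-\Gamma\Pr\{(4.5)\text{ fails}\}.$$
Finally, $U$ has a density. The smoothing in Definition 4.1, with $\delta$ small enough, therefore changes its law by less than $1/M$ in total variation. ∎

Now let $P$ be a block process with density $f$ and polynomial $A$ of degree $p\ge d$. For $i=1,\dots,\nu$ put $k_i=2^{i-1}p$, and call the lags $k_i<j\le2k_i$ the $i$th group. For $\theta=(\theta_j,\ p<j\le2k_\nu)$, let
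$$C_{n,\theta}(z)=1+n^{-1/2}\sum_j\theta_jz^j .$$
Let $P_{n,\theta}$ be the block process with density $f$ and polynomial $AC_{n,\theta}$. If $|\theta|_1\ge n^{1/2}$, put $P_{n,\theta}=P$ instead. With $I_i$ the coordinate projection on the $i$th group and $u>0$, consider the prior
$$\pi=\Big(1-\sum_iw_i\Big)\delta_0+\sum_iw_iN(0,uI_i).$$

The next result says that data generated with the extra parameters $\theta$ can also be generated without them, by a change of the innovations alone.

**PROPOSITION 4.1.** *Given $f$, $u>0$ and $0<\eta<1$, there is $c>0$, independent of $A$, $p$ and $\nu$, with the following property. Suppose that*
$$w_i=1/\nu\ \text{ and }\ \nu>1/c\quad(s=0),\qquad\quad w_i=c\,\nu^{-1/2}k_i^{-s}\quad(s\ge1). \tag{4.6}$$
*Then there are block processes $P_n'$ with polynomial $A$ such that, as $n\to\infty$ through multiples of $d$,*
$$P_n'(D)\ge(1-\eta)^3\int P_{n,\theta}(D)\,\pi(d\theta)-o(1)\qquad\text{uniformly in }D\in\mathcal F_n. \tag{4.7}$$

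**PROOF.** Fix an integer $H\ge2/\eta$ and put $M=Hn/d$. Let $B$ be the backward shift, with zero initial values. Let $\mu_{n,\theta}$ be the law on $\mathbb R^{Hn}$ of $C_{n,\theta}(B)^{-1}Y$.

(i) *The likelihood ratio.* The following expansion is the usual one for autoregressions; compare Swensen (1985). Write $y_t$ for the coordinates of $Y$, with $y_t=0$ for $t\le0$. Let $W_i$ be the matrix with entries $y_{t-j}$, where $t$ runs over the $i$th block and $p<j\le2k_\nu$. Since $p\ge d$, $W_i$ depends only on earlier blocks. As $\det C_{n,\theta}(B)=1$, the likelihood ratio of $\mu_{n,\theta}$ to the law of $Y$ is
$$\ell_{n,\theta}=\prod_if(Y_i+n^{-1/2}W_i\theta)/f(Y_i).$$

Expand the logarithm to second order. For fixed $\theta$, the remainder is $O(n^{-1/2})$ in mean, by polynomial growth. The law of large numbers gives
$$\log\ell_{n,\theta}=\theta'\Sigma^{1/2}Z_M-\tfrac12\theta'\Sigma\theta+o_p(1),\qquad Z_M=(n\Sigma)^{-1/2}\sum_iW_i'\psi(Y_i). \tag{4.8}$$
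Here $\Sigma=(H/d)EW_i'JW_i$, evaluated for $i$ beyond the initial blocks. For such $i$ we have $EW_i'W_i=dI$, so $0<\Sigma\le H\|J\|I$. The statistic $Z_M$ has the form (4.2).

Let $\phi[G]$ be the density of $N(0,I+G)$ with respect to $\gamma$, and put $G_i=u\Sigma^{1/2}I_i\Sigma^{1/2}$. Then
$$\phi(z):=\int e^{\theta'\Sigma^{1/2}z-\theta'\Sigma\theta/2}\,\pi(d\theta)=1+\sum_iw_i(\phi[G_i](z)-1).$$
The integrand is at most $e^{\|z\|^2/2}$. Put $\ell_n=\int\ell_{n,\theta}\,\pi(d\theta)$. By (4.8), tightness of $Z_M$, and dominated convergence on the events $\{\|Z_M\|\le C\}$, we have $E(\phi_\Gamma(Z_M)-\ell_n)_+\to0$. Since $E\ell_n=1$, it follows that
$$E(\ell_n-\phi_\Gamma(Z_M))_+\to1-\int\phi_\Gamma\,d\gamma. \tag{4.9}$$
The right side tends to zero as $\Gamma\to\infty$.

(ii) *Restoring the moments.* We construct a density $g\ge(1-\eta)\phi$ which satisfies (4.3). Put $\Lambda=1+uH\|J\|$, so that $\sum G_i=u\Sigma\le\Lambda I$.

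If $s=0$, take $c=\eta/\Lambda$, $\bar G=\nu^{-1}\sum G_i$, and
$$g=(1-\eta)\phi+\eta\,\phi[-(1-\eta)\bar G/\eta].$$
This is a symmetric density with covariance $I$, so the left side of (4.3) vanishes.

If $s\ge1$, take
$$g=\phi+(2\Lambda)^{2s+1}\sum_iw_i\big(\phi[-G_i/(2\Lambda)]-1\big).$$
Since $\sum w_i\le2c$, for small $c$ this is a probability density with $g\ge(1-\eta)\phi$. For a polynomial $h$, the Gaussian moment formula gives
$$\int h\,\phi[G]\,d\gamma=\sum_{l\ge0}G^{\otimes l}\cdot h_l,\qquad h_l=\frac1{2^l\,l!}\int\nabla^{2l}h\,d\gamma,$$
where the dot is the inner product of arrays. The Hermite expansion of $h$ gives
$$|h_l|_2\le\frac{\{(2l)!\}^{1/2}}{2^l\,l!}\,\|h\|_\gamma\le\|h\|_\gamma.$$
If $h$ has degree at most $4s+3$, then
$$\int h(g-1)\,d\gamma=\sum_{l=1}^{2s+1}\{1+(-1)^l(2\Lambda)^{2s+1-l}\}\Big(\sum_iw_iG_i^{\otimes l}\Big)\cdot h_l .$$
The term $l=2s+1$ vanishes. Since the groups are disjoint, for $1\le l\le2s$ we have
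$$\Big|\sum_iw_iG_i^{\otimes l}\Big|_2\le\Lambda^l\Big|\sum_iw_iI_i^{\otimes l}\Big|_2=\Lambda^l\Big(\sum_iw_i^2k_i^l\Big)^{1/2}\le c\Lambda^l .$$
The left side of (4.3) is therefore at most $4s(2\Lambda)^{2s+1}c\,\|h\|_\gamma$. Thus (4.3) holds with $c$ depending only on $s$, $\Lambda$ and $\eta$.

In both cases $g_\Gamma\ge(1-\eta)\phi_\Gamma$. Apply Lemma 4.1 and (4.9), and let $\Gamma\to\infty$ slowly. We obtain block densities $f_M$ of length $Hn$ with
$$\int_Df_M\ge(1-\eta)^2\int\mu_{n,\theta}(D)\,\pi(d\theta)-o(1) \tag{4.10}$$
uniformly in $D$. The same inequality then holds for integrals of functions with values in $[0,1]$.

(iii) *The stationary process.* Let $P_n'$ have polynomial $A$ and block density $f_M$. Let $t_0+1$ be the first time of the long block containing time 1. With probability $1-2/H\ge1-\eta$,
$$-(H-1)n<t_0\le-n,$$
and then this block covers $(-n,n]$. Condition on such a $t_0$. By (4.10), it suffices to study the observations when the long block has law $\mu_{n,\theta}$.

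The observations are then $w+\xi$. Here $w$ is the restriction to $[1,n]$ of $(AC_{n,\theta})(B)^{-1}Y$, started at time $t_0+1$. The vector $\xi$ is the contribution of earlier innovations and is independent of $Y$. Under $P_{n,\theta}$, given that a short block begins at $t_0+1$, the observations have the form $w+\xi'$, with the same $w$ and with $\xi'$ independent of $Y$.

Fix $\theta$. The coefficients of $1/A$ and $1/(AC_{n,\theta})$ decrease geometrically, uniformly for large $n$. Since $t_0\le-n$, both $E\|\xi\|^2$ and $E\|\xi'\|^2$ tend to zero. A translation of $w$ by $\xi$ is produced by a translation of $Y$ of length at most $C\|\xi\|$. By (4.1), the two laws differ by $o(1)$ in total variation, uniformly in $t_0$.

The permitted values of $t_0$ are equally distributed modulo $d$. Averaging over them, and integrating over $\theta$ by dominated convergence, gives (4.7). ∎

## 5. Nonexistence of asymptotically efficient estimates

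Proposition 4.1 uses a different process for each $n$. A category argument will give a single process.

Consider pairs $(a,P)$, where $a\in\ell^1$ and $P$ is a stationary law for $\{x_t\}$, with the complete metric
$$|a-a'|_1+\sum_{r\ge1}2^{-r}\sup_{D\in\mathcal F_r}|P(D)-P'(D)| .$$
Let $\mathcal X$ consist of the pairs in the closure of the block processes for which (A.2) holds and $P$ is ergodic. We denote a pair simply by $P$.

**LEMMA 5.1.** *$\mathcal X$ is a Baire space in which the block processes are dense, and $\mathcal X\cap\mathcal G_m$ is residual in $\mathcal X$.*

**PROOF.** Condition (A.2) is open. A stationary law is ergodic if and only if, for each event in a countable generating algebra of cylinders, the variances of its time averages have infimum zero. These variances are continuous in our metric. So $\mathcal X$ is a $G_\delta$ subset of a complete space, and hence a Baire space. It contains the block processes, which are dense by definition.

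Suppose that block processes converge to a point of $\mathcal X$. By (A.2) for the limit, their variances are bounded. The series in (2.1) can therefore be truncated with uniformly small mean square error, also in the limit. Hence the finite-dimensional laws of the innovations converge weakly, and the limiting innovations are $m$-wise normal.

For each $j_0$, the set where $a_j\ne0$ for some $j\ge j_0$ is open. It is dense, because a small term of high degree can be added to the polynomial of a block process. So (A.4) holds on a residual set. ∎

By an *estimate* we mean any sequence of measurable functions $\tilde a_n(x_1,\dots,x_n)$ with values in $\ell^2$. Its loss is $\tilde Q_n=\|\tilde a_n-a\|_R^2$.

On $\mathcal X$, the matrix $R$ is continuous in operator norm. For fixed $n$, each $L_n(k)$ is continuous, so the least minimizer $k_n^*$ is lower semicontinuous. For fixed data, $\tilde Q_n$ is continuous. Convergence in total variation and Fatou's lemma now show that
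$$P(\tilde Q_n>\lambda L_n^*),\qquad E\min(\tilde Q_n,1),\qquad P\big(\min_kQ_n(k)<L_n^*/\lambda\big) \tag{5.1}$$
are lower semicontinuous on $\mathcal X$.

**PROPOSITION 5.1.** *Let $O\subset\mathcal X$ be open and nonempty, let $\lambda\ge1$, and let an estimate be given. For every small $\eta>0$ there is $c>0$ such that, for all large $p$ and all $\nu$ and $w_i$ as in* (4.6), *one of the following holds.*

(a) *For arbitrarily large $n$, some $P\in O$ satisfies*
$$k_n^*\ge p,\qquad L_n^*\le3k_\nu/N,\qquad P(\tilde Q_n>\lambda L_n^*)>\tfrac12 .$$

(b) *Along a sequence $n\to\infty$ there are $P_n'\in O$ with $k_n^*=p$ and $L_n^*=p/N$ such that, for every bounded nondecreasing $F\ge0$,*
$$\liminf E_n'F(N\tilde Q_n)\ge\tfrac12(1-\eta)^4\sum_iw_iF(4\lambda k_i). \tag{5.2}$$

**PROOF.** Choose a block process in $O$, with density $f$ of length $d$. Take $\eta$ so small that the ball of radius $5\eta$ about it lies in $O$. Put $u=32\lambda$, and take $c$ from Proposition 4.1. Let $p$ exceed $d$, $8/\eta$ and the degree of the polynomial. Adding a small multiple of $z^p$ gives a block process $P$ of degree $p$ within distance $\eta$. Let $a$ and $R$ refer to $P$.

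For each $\theta$ we have $P_{n,\theta}\to P$. By (4.7), $P_n'$ is then within $3\eta+o(1)$ of $P$, so it belongs to $O$ for large $n$. It has the same polynomial as $P$, and hence $k_n^*=p$ and $L_n^*=p/N$ for large $n$.

Suppose that (a) fails. Fix $\theta$ supported by the $i$th group with $\|\theta\|^2\ge16\lambda k_i$. By Chebyshev's inequality, such $\theta$ have probability at least $1-8/k_i\ge1-\eta$ under $N(0,uI_i)$.

The polynomial $AC_{n,\theta}$ has degree at most $3k_i$, and its $p$th coefficient is $a_p\ne0$. Thus, for large $n$, $P_{n,\theta}$ lies in $O$ and has $k_n^*\ge p$ and $L_n^*\le3k_i/N$. Let $a_{n,\theta}$ and $R_{n,\theta}$ refer to this process. Since (a) fails, with $P_{n,\theta}$-probability at least $\frac12$,
$$N\|\tilde a_n-a_{n,\theta}\|^2_{R_{n,\theta}}\le3\lambda k_i .$$

Now $R_{n,\theta}\to R$ in operator norm. Also $\|a_{n,\theta}-a\|_R^2=\|\theta\|^2/n$, because the filter $AC_{n,\theta}-A$ sends $x_t$ to $n^{-1/2}\sum\theta_je_{t-j}$ under $P$. On the event above, therefore,
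$$N^{1/2}\|\tilde a_n-a\|_R\ge(4-\sqrt3-o(1))(\lambda k_i)^{1/2}\ge2(\lambda k_i)^{1/2}.$$
Under $P_n'$ the left side is $(N\tilde Q_n)^{1/2}$. Hence (4.7) and Fatou's lemma give (5.2). ∎

**THEOREM 5.1** (*Sharpness of Theorem* 3.1). *Assume* (A.3), *and let any estimate be given.*

(i) *There is a process in $\mathcal G_7$ such that, for every $\lambda$,*
$$\limsup_{n\to\infty}P(\tilde Q_n>\lambda L_n^*)\ge\tfrac12 .$$

(ii) *Let $s\ge1$, and let $\omega(k)>0$ increase to infinity. There is a process in $\mathcal G_{8s+7}$ such that, for every $\lambda$,*
$$\limsup_{n\to\infty}\ \omega(k_n^*)\,k_n^{*s}\,P(\tilde Q_n>\lambda L_n^*)=\infty .$$

(iii) *There is a process in $\mathcal G_{15}$ such that*
$$\limsup_{n\to\infty}E\min(\tilde Q_n,1)/L_n^*=\infty .$$

*In each case such processes form a residual subset of the corresponding space $\mathcal X$.*

**PROOF.** For a positive integer $\lambda$, let $U_\lambda$ be the set of $P\in\mathcal X$ which satisfy, for some $n\ge\lambda$, the respective inequality
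$$\begin{aligned}&\text{(i)}&&P(\tilde Q_n>\lambda L_n^*)>\tfrac12-1/\lambda,\\&\text{(ii)}&&\omega(k_n^*)k_n^{*s}P(\tilde Q_n>\lambda L_n^*)>\lambda,\\&\text{(iii)}&&E\min(\tilde Q_n,1)>\lambda L_n^*/2 .\end{aligned}$$
This set is open by (5.1). By Lemma 5.1, it suffices to show that it meets every nonempty open set $O$. We apply Proposition 5.1.

Alternative (a) supplies a point of $O\cap U_\lambda$ in all three cases. For (ii) we take $p$ with $\omega(p)p^s>2\lambda$. For (iii) we take $n$ so large that $\lambda L_n^*\le1$.

The following choices make alternative (b) supply such a point as well.

For (i), take $\eta$ with $\frac12(1-\eta)^4>\frac12-1/\lambda$. Use (5.2) with $F$ the indicator of $[4\lambda p,\infty)$, recalling that $\sum w_i=1$.

For (ii), use the same $F$ and $\nu=1$. The lower limit of the left side of inequality (ii) is at least $\frac12(1-\eta)^4c\,\omega(p)$. This exceeds $\lambda$ for large $p$, since $c$ does not depend on $p$.

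For (iii), we have $s=1$ and $\sum w_ik_i=c\nu^{1/2}$. Taking $F(x)=\min(x,4\lambda k_\nu)$ gives
$$\liminf E_n'\min(\tilde Q_n,1)/L_n^*\ge2(1-\eta)^4\lambda c\,\nu^{1/2}/p .$$
With $p$ fixed, this exceeds $\lambda/2$ for large $\nu$. ∎

With seven Gaussian moments, $L_n^*$ also ceases to be a lower bound.

**THEOREM 5.2.** *Assume* (A.3), *and let $m=7$. For a residual set of processes in $\mathcal X$,*
$$\min_{1\le k\le K_n}Q_n(k)/L_n^*\to0$$
*in probability along a subsequence. In particular, for any estimate, one process in $\mathcal G_7$ has both this property and that of Theorem* 5.1(i).

**PROOF.** Fix a nonempty open set $O$ and $\lambda\ge1$. By (5.1), it suffices to find $n\ge\lambda$ and a process in $O$ for which $\min_kQ_n(k)\ge L_n^*/\lambda$ has probability less than $1/\lambda$.

Choose a block process $P\in O$ with block length $d$ and polynomial $A$ of degree $p>\lambda^2d$. With $\Pi_p$ as in (3.3), choose $j_1\ge d$ such that $\sum_{j>j_1}\Pi_p(j,j)\le1$. The statistic
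$$Z_M=\Big((Md)^{-1/2}\sum_{j<t\le Md}y_ty_{t-j}\Big)_{d\le j\le j_1}$$
has the form (4.2), since the two factors of each product lie in different blocks. Apply Lemma 4.1 to
$$g=(1-\eta)\,\phi[-(1-\eta)I]+\eta\,\phi[(1-\eta)^2I/\eta],$$
which is symmetric with covariance $I$. Take $\Gamma$ so large that $\int g_\Gamma\,d\gamma\ge1-\eta$. Let $P_M$ be the block process with polynomial $A$ and the resulting density $f_M$.

We first check that $P_M$ is near $P$. Fix $r$. With probability tending to one, $[-M^{1/2},r]$ lies in one long block. Condition on such a phase and apply (4.4) to that block. Delete from $Z_M$ the products involving the short blocks which meet this interval. This changes $g_\Gamma(Z_M)$ by $o(1)$ in mean, uniformly in the phase, and makes it independent of those blocks. The innovations preceding those blocks translate $(x_1,\dots,x_r)$ by a vector tending to zero in mean square. By (4.1), this translation may be dropped, here and under $P$. Hence
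$$P_M(D)\ge(1-\eta)^2P(D)-o(1)\qquad\text{uniformly in }D\in\mathcal F_r .$$

As $\eta\to0$, the law $g\,d\gamma$ tends to the point mass at zero. Let $\eta\to0$ slowly with $M$. Then $P_M\to P$, and by (4.4), $Z_M\to0$ in probability under $f_M$. Choose integers $H_M\to\infty$ so slowly that the sum of $H_M$ independent copies of $\|Z_M\|$ still tends to zero in probability. Put $n=H_MMd$.

Under $P_M$, consider $T_j$ of (3.3) for $d\le j\le j_1$. The products lying within complete long blocks in $(K,n]$ contribute $o_p(1)$. The other products number $O(M+H_M)=o(N)$ and are orthonormal given the phase. So $T_j=o_p(1)$.

Let $T^\circ$ be $T$ with these coordinates set to zero. The fourth moments are Gaussian, so $ET_jT_{j'}=\delta_{jj'}$. Consequently
$$E\|\Pi_pT^\circ\|^2=\sum_{j<d}\Pi_p(j,j)+\sum_{j>j_1}\Pi_p(j,j)\le d .$$
For the same reason $\Delta_p\to0$ in probability. Since $a(p)=a$, (3.3) and (3.4) give $NQ_n(p)=\|\Pi_pT^\circ\|^2+o_p(1)$. As $L_n^*=p/N$ for large $n$, Markov's inequality yields
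$$\limsup_M P_M\big(Q_n(p)\ge L_n^*/\lambda\big)\le\lambda d/p<1/\lambda . \qquad∎$$

**COROLLARY 5.1.** *Assume* (A.3), *and consider all processes satisfying* (A.1), (A.2), (A.4) *and* (C.$m$), *where $m\ge3$ is any integer.*

(i) *An estimate with $\tilde Q_n\le(1+o_p(1))L_n^*$ at every such process exists if and only if $m\ge8$.*

(ii) *An estimate with $E\min(\tilde Q_n,1)\le(1+o(1))L_n^*$ at every such process exists if and only if $m\ge16$.*

*Whenever such an estimate exists, least squares with the order selected by AIC is one. The same statements hold for the classes $\mathcal G_m$.*

## 6. Remarks and generalizations

In $\mathcal G_7$, the sample autocovariances have exactly their Gaussian means and covariances, and $EV_k=k$. The expectation calculation which suggests the penalty $2k$ is thus unchanged. Theorem 5.1 shows that this calculation cannot by itself justify the criterion, and that no other penalty, cross-validation scheme or method of averaging is efficient throughout the class.

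The process in Theorem 5.1 must depend on the estimate, since the constant estimate $\tilde a_n=a$ has no loss at $a$. Because the exceptional processes are residual, however, a single process serves for any countable list of estimates.

The truncation in Theorem 3.1 is used only on $\Omega^c$, where our assumptions provide no bound for $\hat R(k)^{-1}$. The negative result for fifteen moments holds with or without truncation.

Two questions are left open. We have not shown that the examples can be strongly mixing. Also, Theorem 5.1(ii) excludes every rate faster than $k_n^{*-s}$ over the class, but we do not know whether it holds with $\omega\equiv1$ and a positive upper limit.
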